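# Limit sets and an exact convergence criterion for hybrid steepest-descent schemes with possibly inconsistent constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Ceng, Liou and Wen introduced an explicit hybrid steepest-descent scheme in Hilbert space for a general system of variational inequalities, finitely many variational inclusions and a convex minimization problem. They proved strong convergence when these problems have a common solution and the iterates are weakly asymptotically regular. We determine the behaviour of the scheme without either assumption. We keep their control conditions, in particular $s_n\to0$ and $\sum s_n=\infty$ for the weights. When there is no common solution, we also require the resolvent parameters to converge at the rate $o(s_n)$.

Under these conditions, the iterates are bounded if and only if the limiting composite mapping $W$ has a fixed point. In that case they are relatively compact in norm, and an evolution inclusion on $\operatorname{Fix}(W^2)$ gives their cluster set exactly. They then converge if and only if $\rho\le\rho^*$, where $\rho$ measures the imbalance between even and odd weights and the threshold $\rho^*$ does not depend on the weights. The limit solves a variational inequality with a correction term that vanishes in the consistent case. The implicit scheme is also treated. Examples show that every threshold in $[0,1]$ occurs and that $o(s_n)$ cannot be replaced by $O(s_n)$.

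## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the nearest point mapping onto $C$. The fixed points of a mapping $S$ form the set $\operatorname{Fix}(S)$. Given $\Phi:C\to H$, the variational inequality problem (VIP) asks for $x\in C$ with
$$\langle \Phi x,p-x\rangle\ge0,\qquad\forall p\in C.$$

Yamada [25] solved strongly monotone Lipschitzian VIPs over the fixed point set of a nonexpansive mapping $S$ by the hybrid steepest-descent method
$$x_{n+1}=(I-s_n\Phi)Sx_n,$$
which contains Halpern's iteration [14]. The conditions $s_n\to0$ and $\sum s_n=\infty$ alone do not ensure convergence; see Suzuki [20]. The usual additional conditions are $\sum|s_{n+1}-s_n|<\infty$ (Wittmann [22]) and $s_{n+1}/s_n\to1$ (Xu and Kim [24]). For Halpern-type iterations one may instead assume averagedness [19], a uniform decrease inequality [2], or asymptotic regularity of the iterates [12].

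We are concerned with three kinds of constraints. The first is the convex minimization problem $\min_C f$, with solution set $\Gamma$. Its gradient-projection mapping has the decomposition
$$P_C\Big(I-\tfrac2L(1-2s_n)\nabla f\Big)=s_nI+(1-s_n)T_n,\qquad 0<s_n<\tfrac12,\tag{1.1}$$
where $L$ is a Lipschitz constant of $\nabla f$ and $T_n$ is nonexpansive; see Xu [23] and Ceng, Ansari and Yao [8].

The second is the general system of variational inequalities: find $(x,y)\in C\times C$ with
$$\langle\nu_1F_1y+x-y,p-x\rangle\ge0,\qquad\langle\nu_2F_2x+y-x,p-y\rangle\ge0,\qquad\forall p\in C.$$
Ceng, Wang and Yao [10] reduced it to finding a point of $\Xi=\operatorname{Fix}(G)$, where $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

The third consists of the inclusions $0\in B_ix+R_ix$, $1\le i\le N$, with solution sets $\mathrm I(B_i,R_i)$. With $J_{R,\lambda}=(I+\lambda R)^{-1}$, they give rise to
$$\Lambda_n^N=J_{R_N,\lambda_{N,n}}(I-\lambda_{N,n}B_N)\cdots J_{R_1,\lambda_{1,n}}(I-\lambda_{1,n}B_1).$$

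Building on the composite schemes of Ceng, Guu and Yao [9] and Jung [15], Kong, Ceng, Liou and Wen [16] studied the iteration
$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)T_n\Lambda^N_nGx_n,\\ x_{n+1}=P_C\big[(I-s_nA)T_n\Lambda_n^NGx_n+s_ny_n\big],\end{cases}\tag{1.2}$$
and an implicit counterpart. In [16, Theorem 3.5] the parameters satisfy $\alpha_n\to0$, $s_n\to0$, $\sum s_n=\infty$ and $\lambda_{i,n}\to\lambda_i$. That theorem assumes
$$\Omega:=\bigcap_{i=1}^N\mathrm I(B_i,R_i)\cap\Xi\cap\Gamma\ne\emptyset\qquad\text{and}\qquad x_{n+1}-x_n\rightharpoonup0,\tag{1.3}$$
and concludes that $\{x_n\}$ converges strongly to the solution $\tilde x\in\Omega$ of
$$\langle(A-I)\tilde x,p-\tilde x\rangle\ge0,\qquad\forall p\in\Omega.\tag{1.4}$$

The first assumption in (1.3) asks $N+2$ problems to share a solution, and the second concerns the unknown iterates. The results quoted above do not describe what happens without them. The limit $W$ of the mappings $T_n\Lambda_n^NG$ need not be averaged. Moreover, (1.1) perturbs $W$ at the order $s_n$, the same order as the steepest-descent term, so the perturbation cannot be discarded as an error.

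In this paper we drop both assumptions in (1.3). We add only that $\lambda_{i,n}-\lambda_i=o(s_n)$ when $\Omega=\emptyset$, which holds for constant parameters. Under the standing assumptions of Section 3, Theorem 3.6 gives the following.

1. The iterates are bounded exactly when $\operatorname{Fix}(W)\ne\emptyset$. They are then relatively compact, they satisfy $x_{n+2}-x_n\to0$, and we identify all their cluster points.
2. When $\operatorname{Fix}(W)\ne\emptyset$, one inequality $\rho\le\rho^*$ decides convergence for each individual problem and each individual sequence of weights.
3. When the limit exists, it solves the VIP over $\operatorname{Fix}(W)$ for the operator $A-\Lambda^NG$, where $\Lambda^N=\lim\Lambda^N_n$. This VIP reduces to (1.4) if $\Omega\ne\emptyset$. Otherwise the operator $A-I$ can give the wrong point.

The proof borrows several known ideas. Passing to a limiting evolution in the time scale $\sum s_n$ is the differential inclusion method of stochastic approximation [4]; see [17] for discrete and continuous monotone dynamics. Constant displacements along cycles and isometric action on limit sets go back to [7, 13] and [11], respectively. The implicit scheme is handled along the lines of Browder [6] and Reich [18]. The additional ingredients are a first-order estimate for $T_n$, an identification of weak cluster points through the gradient structure, and an averaging argument that needs no compactness assumption.

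## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $N_C$ is the normal cone operator of $C$. We use the facts
$$\langle x-P_Cx,P_Cx-y\rangle\ge0,\qquad\forall x\in H,\ y\in C,\tag{2.1}$$
$$u_k\rightharpoonup u\ \Longrightarrow\ \|u_k-y\|^2-\|u_k-u\|^2\to\|u-y\|^2,\qquad\forall y\in H.\tag{2.2}$$

**Definition 2.1.** A mapping $S$ from a subset of $H$ into $H$ is called

(i) $\beta$-strongly monotone if $\langle Sx-Sy,x-y\rangle\ge\beta\|x-y\|^2$;

(ii) $\eta$-inverse-strongly monotone ($\eta$-ism) if $\langle Sx-Sy,x-y\rangle\ge\eta\|Sx-Sy\|^2$;

(iii) averaged if $\|Sx-Sy\|^2\le\|x-y\|^2-c\|(x-Sx)-(y-Sy)\|^2$.

Here $\beta,\eta,c$ are positive constants and $x,y$ range over the domain of $S$.

The following facts are standard [3]. Projections, resolvents of maximal monotone mappings, and finite compositions of averaged mappings are averaged. If $B$ is $\eta$-ism, then $I-\lambda B$ is averaged for $0<\lambda<2\eta$ and nonexpansive for $\lambda=2\eta$. A strongly monotone Lipschitzian VIP over a nonempty closed convex set has exactly one solution.

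**Lemma 2.2** ([3]). *Let $S:C\to H$ be nonexpansive and $e\in H$. The set $\{u\in C:u-Su=e\}$ is closed and convex. It contains every weak cluster point of any sequence $\{u_k\}\subset C$ with $u_k-Su_k\to e$.*

**Lemma 2.3.** *Let $R$ be maximal monotone with domain in $C$, let $B:C\to H$, and put $S_\lambda=J_{R,\lambda}(I-\lambda B)$. Then $\operatorname{Fix}(S_\lambda)=\mathrm I(B,R)$ and*
$$\|S_{\lambda'}x-S_\lambda x\|\le|1-\lambda'/\lambda|\,\|x-S_\lambda x\|,\qquad\forall x\in C,\ \lambda,\lambda'>0.$$

*Proof.* The equation $w=S_\lambda x$ means $(x-w)/\lambda-Bx\in Rw$. This gives the first claim. It also gives $w=J_{R,\lambda'}\big(w+\frac{\lambda'}\lambda(x-w)-\lambda'Bx\big)$, and the second claim follows because $J_{R,\lambda'}$ is nonexpansive. ∎

In the next two lemmas, $f$ is convex and differentiable on $C$, and $\nabla f$ is $\frac1L$-ism on $C$. For $0<s<\frac12$ put
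$$T=P_C\big(I-\tfrac2L\nabla f\big),\qquad T^{(s)}=\frac{P_C\big(I-\frac2L(1-2s)\nabla f\big)-sI}{1-s}.$$

**Lemma 2.4.** *The mapping $T^{(s)}:C\to H$ is nonexpansive. Uniformly for $v,\bar v$ in bounded subsets of $C$, we have $T^{(s)}v-Tv=O(s)$ and*
$$\|T^{(s)}v-T\bar v\|^2\le\|v-\bar v\|^2+2s\langle\bar v-T\bar v,\,T^{(s)}v-T\bar v\rangle+O(s^2).\tag{2.3}$$

*Proof.* Let $\lambda=\frac2L(1-2s)$, $w=P_C(v-\lambda\nabla f(v))$ and $\bar w=T\bar v$. Write
$$a=v-\bar v,\qquad b=w-\bar w,\qquad r=\bar v-\bar w,\qquad g=\nabla f(v)-\nabla f(\bar v).$$
Add inequality (2.1) for $w$, tested at $\bar w$, to $1-2s$ times inequality (2.1) for $\bar w$, tested at $w$. The result is
$$\langle a-b+2sr-\lambda g,b\rangle\ge0.$$
Moreover $\langle g,b\rangle\ge\frac1L\|g\|^2-\|g\|\|a-b\|\ge-\frac L4\|a-b\|^2$. Since $2\langle a-b,b\rangle=\|a\|^2-\|b\|^2-\|a-b\|^2$, we obtain
$$\|b\|^2\le\|a\|^2-2s\|a-b\|^2+4s\langle r,b\rangle.\tag{2.4}$$
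Put $\sigma=s/(1-s)\le2s$ and $b'=(b-sa)/(1-s)$. The identity
$$(1-s)\|b'\|^2=\|b\|^2-s\|a\|^2+\sigma\|a-b\|^2$$
and (2.4) yield
$$\|b'\|^2\le\|a\|^2+4\sigma\langle r,b\rangle.\tag{2.5}$$
Now $T^{(s)}v-T\bar v=b'-\sigma r$, and both $b$ and $b'$ differ from this vector by $O(s)$. Expanding $\|b'-\sigma r\|^2$ and using (2.5) proves (2.3).

For $v=\bar v$, (2.4) gives $\|b\|\le4s\|r\|$, so $T^{(s)}v-Tv=O(s)$.

Finally, repeat the computation with $\bar w=P_C(\bar v-\lambda\nabla f(\bar v))$, adding the two projection inequalities with equal weights. The terms containing $r$ disappear, and (2.5) becomes $\|T^{(s)}v-T^{(s)}\bar v\|\le\|v-\bar v\|$. ∎

**Lemma 2.5.** *Let $c\in C$, let $\{v_k\},\{m_k\}\subset C$ be bounded, and put $g_k=\nabla f(v_k)-\nabla f(c)$. If*
$$\varepsilon_k:=\langle g_k,v_k-c\rangle-\tfrac1L\|g_k\|^2\to0\qquad\text{and}\qquad m_k-v_k+\tfrac1Lg_k\to0,$$
*then $\nabla f(m_k)\to\nabla f(c)$.*

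*Proof.* After translating, subtracting an affine function and rescaling $f$, we may take $c=0$, $f(0)=0$, $\nabla f(0)=0$ and $L=1$. For $0<t<1$, apply inverse-strong monotonicity to the pairs $(tv_k,0)$ and $(v_k,tv_k)$:
$$\langle g_k,v_k\rangle\ge\frac{\|\nabla f(tv_k)\|^2}t+\frac{\|g_k-\nabla f(tv_k)\|^2}{1-t}=\|g_k\|^2+\frac{\|\nabla f(tv_k)-tg_k\|^2}{t(1-t)}.$$
Thus $\|\nabla f(tv_k)-tg_k\|^2\le\varepsilon_k$, and
$$f(v_k)=\int_0^1\langle\nabla f(tv_k),v_k\rangle\,dt=\tfrac12\|g_k\|^2+o(1).$$
Inverse-strong monotonicity and the descent inequality on the segment $[v_k,m_k]$ now give
$$\int_0^1\|\nabla f(tm_k)\|^2dt\le f(m_k)\le f(v_k)+\langle g_k,m_k-v_k\rangle+\tfrac12\|m_k-v_k\|^2=o(1).$$
The functions $t\mapsto\nabla f(tm_k)$ have a common Lipschitz constant, so they tend to zero uniformly on $[0,1]$. Take $t=1$. ∎

**Lemma 2.6** ([5, Theorem 3.6 and Proposition 3.12]). *Let $K\subset H$ be nonempty, closed and convex. Let $\Psi:[a,b]\times K\to H$ be Lipschitzian in its second variable, uniformly in the first, with $\Psi(\cdot,p)\in L^2(a,b;H)$ for each $p\in K$. For every initial value in $K$, there is a unique $K$-valued $\xi\in W^{1,2}(a,b;H)$ with $0\in\dot\xi+\Psi(t,\xi)+N_K(\xi)$ almost everywhere.*

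**Lemma 2.7.** *Let $K$ be as above, let $\Phi_1,\Phi_{-1}:H\to H$ be Lipschitzian and $\beta$-strongly monotone, and put*
$$\Phi_\vartheta=\tfrac{1+\vartheta}2\Phi_1+\tfrac{1-\vartheta}2\Phi_{-1},\qquad\vartheta\in[-1,1].$$
*For every measurable $\theta:\mathbf R\to[-1,1]$, there is exactly one bounded, locally absolutely continuous $\xi=\xi_\theta:\mathbf R\to K$ such that, for almost every $t$,*
$$\langle\dot\xi(t)+\Phi_{\theta(t)}\xi(t),\,p-\xi(t)\rangle\ge0,\qquad\forall p\in K.\tag{2.6}$$
*If $p\in K$ and $\kappa\ge0$ satisfy $\langle\Phi_{\theta(t)}p,\xi(t)-p\rangle\ge-\kappa\|\xi(t)-p\|$ almost everywhere, then $\|\xi(t)-p\|\le\kappa/\beta$ for all $t$.*

*Proof.* By strong monotonicity, two solutions of (2.6) on an interval satisfy
$$\|\xi(t)-\bar\xi(t)\|\le e^{-\beta(t-t')}\|\xi(t')-\bar\xi(t')\|,\qquad t'\le t.\tag{2.7}$$
For a solution satisfying the inequality involving $p$ and $\kappa$, we also have
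$$\frac d{dt}\|\xi-p\|^2\le-2\beta\|\xi-p\|^2+2\kappa\|\xi-p\|\le-\beta\|\xi-p\|^2+\frac{\kappa^2}\beta.\tag{2.8}$$
Letting the initial time tend to $-\infty$ in (2.7) and in the integrated form of (2.8) proves uniqueness and the last assertion.

For existence, fix $p\in K$. By Lemma 2.6 there is a solution $\xi^j$ on $[-j,\infty)$ with $\xi^j(-j)=p$. Inequality (2.8), with $\kappa=\max\|\Phi_{\pm1}p\|$, bounds these solutions uniformly. By (2.7), they converge locally uniformly to a bounded function $\xi$. Again by (2.7), on each $[a,\infty)$ this limit is the solution starting from $\xi(a)$. ∎

## 3. Main results

The following assumptions are in force in this section.

- The function $f$ is convex and differentiable on $C$, and $\nabla f$ is $\frac1L$-ism on $C$.
- For $j=1,2$, the mapping $F_j:C\to H$ is $\zeta_j$-ism and $0<\nu_j<2\zeta_j$.
- For $1\le i\le N$, the mapping $R_i$ is maximal monotone with domain in $C$, and $B_i:C\to H$ is $\eta_i$-ism. The numbers $\lambda_{i,n}\in(0,2\eta_i)$ converge to $\lambda_i\in(0,2\eta_i)$.
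- The operator $A$ is bounded and linear, and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x\in H$, where $\beta:=\bar\gamma-1>0$.
- The mappings $V:C\to H$ and $F:H\to H$ are Lipschitzian, and $\gamma,\mu\ge0$.

The first assumption is the form in which [16] uses the Lipschitz continuity of $\nabla f$. By the Baillon–Haddad theorem [1], it holds if $f$ is convex on $H$ with an $L$-Lipschitzian gradient. We take $F$ on all of $H$ because $T_n$ may leave $C$; a mapping given on $C$ can be extended as $FP_C$. We do not need $\bar\gamma<2$, strong monotonicity of $F$, or upper bounds on $\gamma$ and $\mu$.

Let $\Lambda^N$ be defined like $\Lambda^N_n$, with $\lambda_i$ in place of $\lambda_{i,n}$. Note that $T_n=T^{(s_n)}$, and put
$$M_n=\Lambda_n^NG,\qquad M=\Lambda^NG,\qquad W_n=T_nM_n,\qquad W=TM,$$
$$\Sigma=\operatorname{Fix}(W),\qquad K=\operatorname{Fix}(W^2).$$
The mappings $M_n,M$ are averaged and $W_n,W$ are nonexpansive. The sets $\Sigma$ and $K$ are closed and convex. Since $\Gamma=\operatorname{Fix}(T)$, we have $\Omega\subset\Sigma\subset K$.

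The explicit scheme (1.2) reads $x_{n+1}=Q_nx_n$ with $x_0\in C$, where
$$Q_nx=P_C\big[W_nx-s_n(A-I)W_nx+s_n\alpha_n(\gamma Vx-\mu FW_nx)\big].$$
The implicit scheme is $u_n=Q_nu_n$. We use these control conditions:

**(C1)** $\{\alpha_n\}\subset[0,1]$, $\{s_n\}\subset(0,\frac12)$, $\alpha_n\to0$ and $s_n\to0$;

**(C2)** $\sum_ns_n=\infty$;

**(C3)** either $\Omega\ne\emptyset$, or $\lambda_{i,n}-\lambda_i=o(s_n)$ for every $i$.

The mapping $A-M$ is Lipschitzian and $\beta$-strongly monotone. Hence, if $\Sigma\ne\emptyset$, there is a unique $x^*\in\Sigma$ with
$$\langle(A-M)x^*,p-x^*\rangle\ge0,\qquad\forall p\in\Sigma.\tag{3.1}$$
In this case we fix $p_0\in\Sigma$, let $E$ be the closed linear span of $\{p-Wp:p\in K\}$, and put
$$d=p_0-Mp_0,\qquad U_0=I-2P_E,\qquad Ux=p_0+U_0(x-p_0).$$
Thus $U$ is an affine isometry of $H$ with $U^2=I$.

We begin with the basic properties of $K$ and $Q_n$.

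**Proposition 3.1.** *Suppose that $\Sigma\ne\emptyset$.*

*(i) For $p\in K$ we have $Mp=p-d$, $Wp=Up\in K$ and $\frac12(p+Wp)\in\Sigma$.*

*(ii) If $\Omega\ne\emptyset$, then $M_np=Mp=p$ for all $p\in K$ and all $n$. Moreover $\Sigma=\Omega$ and $x^*=\tilde x$.*

*Proof.* (i) The restriction of $W$ to $K$ is a nonexpansive involution of $K$, hence an isometry. Therefore
$$\|p-p_0\|=\|Wp-p_0\|\le\|Mp-Mp_0\|\le\|p-p_0\|,$$
and averagedness of $M$ gives $p-Mp=d$.

By polarization, $\langle Wp-p_0,Wq-p_0\rangle=\langle p-p_0,q-p_0\rangle$ for $p,q\in K$. Applying this also to the pair $(Wp,q)$, we find $\langle p+Wp-2p_0,q-Wq\rangle=0$. So $p-p_0$ is the sum of $\frac12(p-Wp)\in E$ and $\frac12(p+Wp)-p_0\in E^\perp$. This means that $Up=Wp$. The midpoint $\frac12(p+Up)$ belongs to $K$ and is fixed by $U$, hence by $W$.

(ii) Take $q\in\Omega$ and $p\in K$. As above, $\|Mp-q\|=\|p-q\|$. The factors $G$ and $J_{R_i,\lambda_i}(I-\lambda_iB_i)$ of $M$ are averaged and fix $q$. Taking them in order, we see that each fixes $p$. By Lemma 2.3, $M_np=Mp=p$. If $p\in\Sigma$, then also $Tp=p$, so $p\in\Omega$. Now (3.1) coincides with (1.4). ∎

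**Proposition 3.2.** *Assume (C1).*

*(i) For large $n$, the mapping $Q_n:C\to C$ is a contraction with constant $1-\beta s_n/2$. Also $Q_nx-Wx\to0$ uniformly on bounded subsets of $C$.*

*(ii) If $\Sigma\ne\emptyset$ and (C3) holds, then $Q_np_0-p_0=O(s_n)$. Moreover, uniformly for $x\in C$ and $p\in K$ in bounded sets,*
$$\|Q_nx-Wp\|^2\le(1-2\beta s_n)\|x-p\|^2-2s_n\langle AWp-Mp,\,Q_nx-Wp\rangle+o(s_n).\tag{3.2}$$

*Proof.* (i) We have $\|I-s_n(A-I)\|^2\le1-2\beta s_n+s_n^2\|A-I\|^2$. The term of $Q_n$ containing $\alpha_n$ has Lipschitz constant $o(s_n)$. This proves the first claim. Applying Lemma 2.3 to one factor at a time gives
$$M_nx-Mx=O\Big(\sum_i|\lambda_{i,n}-\lambda_i|\Big)\tag{3.3}$$
uniformly on bounded sets. The second claim follows from this, Lemma 2.4 and $Wx\in C$.

(ii) By (C3), (3.3) and Proposition 3.1(ii), we have $M_np-Mp=o(s_n)$ uniformly on bounded subsets of $K$. With Lemma 2.4 this gives $Q_np_0-p_0=O(s_n)$.

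Put $z=W_nx$ and $p'=Wp$. Inequality (2.3), with $v=M_nx$ and $\bar v=Mp$, yields
$$\|z-p'\|^2\le\|x-p\|^2+2s_n\langle Mp-p',z-p'\rangle+o(s_n).$$
Since $p'\in C$, we also have
$$\begin{aligned}\|Q_nx-p'\|^2&\le\|z-p'\|^2-2s_n\langle(A-I)z,z-p'\rangle+o(s_n)\\&\le(1-2\beta s_n)\|z-p'\|^2-2s_n\langle(A-I)p',z-p'\rangle+o(s_n).\end{aligned}$$
Combining these gives (3.2) with $z$ in place of $Q_nx$ in the inner product. Finally, $z$ lies within $O(s_n)$ of $TM_nx\in C$, so $Q_nx-z=O(s_n)$. ∎

We first treat the implicit scheme.

**Theorem 3.3.** *Assume (C1) and (C3), and let $u_n=Q_nu_n$ for large $n$. If $\Sigma\ne\emptyset$, then $u_n\to x^*$. If $\Sigma=\emptyset$, then $\|u_n\|\to\infty$.*

*Proof.* Along any bounded subsequence, $u_n-Wu_n\to0$ by Proposition 3.2(i). Its weak cluster points lie in $\Sigma$ by Lemma 2.2. This proves the second assertion.

If $\Sigma\ne\emptyset$, then $\|u_n-p_0\|\le(1-\beta s_n/2)\|u_n-p_0\|+O(s_n)$, so $\{u_n\}$ is bounded. Taking $x=u_n$ and $p=x^*$ in (3.2) gives
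$$\beta\|u_n-x^*\|^2\le-\langle(A-M)x^*,u_n-x^*\rangle+o(1).$$
By (3.1), the upper limit of the right side is at most zero. ∎

This contains [16, Theorem 3.2]. Indeed, evaluate the net considered there along any $t_n\to0$, put $\alpha_n=t_n$, and pass to a subsequence along which the resolvent parameters converge. The limit is always $\tilde x$.

We turn to the explicit scheme, assuming (C1)–(C3) and, for now, $\Sigma\ne\emptyset$. By Proposition 3.2,
$$\|x_{n+1}-p_0\|\le(1-\beta s_n/2)\|x_n-p_0\|+O(s_n)$$
for large $n$. Hence
$$\{x_n\}\text{ is bounded}\qquad\text{and}\qquad x_{n+1}-Wx_n\to0.\tag{3.4}$$
Define
$$z_n=U^nx_n,\qquad\Phi_1x=Ax-Ux+d,\qquad\Phi_{-1}x=U_0\Phi_1(Ux).$$
Both $\Phi_{\pm1}$ are Lipschitzian and $\beta$-strongly monotone. From now on, $\Phi_\vartheta$ and $\xi_\theta$ are those of Lemma 2.7 for these mappings and $K=\operatorname{Fix}(W^2)$.

Apply (3.2) to $x_n$ and $U^np$, treating even and odd $n$ separately. Proposition 3.1(i) gives, uniformly for $p$ in bounded subsets of $K$,
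$$\|z_{n+1}-p\|^2\le(1-2\beta s_n)\|z_n-p\|^2-2s_n\langle\Phi_{(-1)^{n+1}}p,\,z_{n+1}-p\rangle+o(s_n).\tag{3.5}$$

Let $\tau_0=0$ and $\tau_{n+1}=\tau_n+s_n$. For $\tau_n\le t<\tau_{n+1}$ put
$$n(t)=n,\qquad\chi(t)=(-1)^{n+1},$$
and let $\chi(t)=0$ for $t<0$. Denote by $\Theta$ the set of all weak-star limits in $L^\infty(\mathbf R)$ of sequences $\chi(t_k+\cdot)$ with $t_k\to\infty$.

Every sequence $t_k\to\infty$ has a subsequence along which such a limit exists. The limit does not change when $t_k$ is altered by $o(1)$, because translation is continuous in $L^1(\mathbf R)$. The set $\Theta$ is translation invariant and depends only on $\{s_n\}$.

The next lemma shows why points of period two appear.

**Lemma 3.4.** *Let $H_0$ be a closed subspace containing $p_0$. Let $\{u_k^j\}_k\subset C\cap H_0$, $0\le j\le4$, be bounded sequences such that, for $0\le j\le3$ and all $p\in\Sigma\cap H_0$,*
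$$u_k^{j+1}-Wu_k^j\to0,\qquad\|u_k^{j+1}-p\|^2-\|u_k^j-p\|^2\to0.\tag{3.6}$$
*Then every weak cluster point of $\{u_k^1\}$ belongs to $K$.*

*Proof.* Pass to a subsequence along which $u_k^j\rightharpoonup a_j\in C\cap H_0$, with $a_1$ the given cluster point, and $\|u_k^j-p_0\|\to\ell$. By (3.6), $\ell$ is independent of $j$. Put
$$c=Mp_0,\qquad q=\nabla f(c),\qquad e=-d-\tfrac2Lq.$$
Then $p_0+e=c-\frac2Lq$, so $P_C(p_0+e)=p_0$. For $j\le3$ write
$$v_k^j=Mu_k^j,\qquad g_k^j=\nabla f(v_k^j)-q,\qquad w_k^j=v_k^j-\tfrac2L\nabla f(v_k^j).$$
In the chain
$$\|Wu_k^j-p_0\|\le\|w_k^j-p_0-e\|=\|v_k^j-c-\tfrac2Lg_k^j\|\le\|v_k^j-c\|\le\|u_k^j-p_0\|,$$
both ends tend to $\ell$. Use averagedness of $M$ in the last inequality and of $P_C$ in the first, and expand the square in the middle one. This gives
$$u_k^j-v_k^j\to d,\qquad w_k^j-P_Cw_k^j\to e,\qquad\langle g_k^j,v_k^j-c\rangle-\tfrac1L\|g_k^j\|^2\to0.\tag{3.7}$$
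In particular $w_k^j-u_k^{j+1}\to e$. By Lemma 2.2, each of $a_1,a_2,a_3$ solves
$$Ma=a-d,\qquad P_C(a+e)=a.\tag{3.8}$$
The solution set of (3.8) is convex, so it contains $b_j=\frac12(a_j+a_{j+1})$ for $j=1,2$.

For these two values of $j$, (3.7) shows that
$$v_k^{j+1}=w_k^j-e-d+o(1)=v_k^j-\tfrac2Lg_k^j+o(1).$$
Lemma 2.5 therefore applies to $m_k=\frac12(v_k^j+v_k^{j+1})$ and gives $\nabla f(m_k)\to q$. Also $m_k\rightharpoonup b_j-d=Mb_j$. Lemma 2.2, applied to $I-\frac2L\nabla f$, yields $\nabla f(Mb_j)=q$. Hence $Wb_j=P_C(b_j+e)=b_j$, so $b_1,b_2\in\Sigma\cap H_0$.

By (3.6), $\|u_k^3-p\|^2-\|u_k^1-p\|^2\to0$ for both $p=b_1$ and $p=b_2$. Subtracting gives $\langle a_3-a_1,b_2-b_1\rangle=0$. Since $b_2-b_1=\frac12(a_3-a_1)$, it follows that $a_3=a_1$.

Finally, (2.2) gives $\ell_j:=\lim_k\|u_k^j-a_j\|^2=\ell^2-\|a_j-p_0\|^2$ and
$$\ell_{j+1}+\|a_{j+1}-Wa_j\|^2=\lim_k\|Wu_k^j-Wa_j\|^2\le\ell_j.$$
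As $\ell_3=\ell_1$, we conclude that $Wa_1=a_2$ and $Wa_2=a_3=a_1$. ∎

The following averaging result is the main step toward the convergence theorem.

**Theorem 3.5.** *Assume (C1)–(C3) and $\Sigma\ne\emptyset$. If $t_k\to\infty$ and $\chi(t_k+\cdot)$ converges weak-star to $\theta$, then $z_{n(t_k)}\to\xi_\theta(0)$ strongly.*

*Proof.* Put $n_k=n(t_k)$ and $\xi=\xi_\theta$. We may assume that $t_k=\tau_{n_k}$. Pass to a subsequence along which $\|z_{n_k}-\xi(0)\|^2$ tends to its upper limit $\omega$. We must show that $\omega=0$.

Fix $h>0$. For large $k$ and $t\in[-h,0]$, write
$$m_k=n(t_k-h)+1,\qquad j_k(t)=n(t_k+t),\qquad Z_k(t)=z_{j_k(t)+1},\qquad\chi_k(t)=\chi(t_k+t).$$

**Step 1.** For $p\in K$ let $\delta_n(p)=\big|\|z_{n+1}-p\|^2-\|z_n-p\|^2\big|$. We show that
$$\sup_k\sum_{n=m_k-1}^{n_k+3}\delta_n(p)<\infty.\tag{3.9}$$
By (3.5), there is $c_p\ge0$ with $\|z_{n+1}-p\|^2-\|z_n-p\|^2\le c_ps_n$ for all $n$. Thus
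$$\delta_n(p)\le\|z_n-p\|^2-\|z_{n+1}-p\|^2+2c_ps_n.$$
The differences telescope, and the sum of $s_n$ over the range in (3.9) is $h+o(1)$.

**Step 2.** We show that, along a further subsequence, all weak cluster points of $\{Z_k(t)\}_k$ lie in $K$ for almost every $t\in[-h,0]$.

By (3.9), for $p\in K$ and $0\le i\le3$,
$$\int_{-h}^0\delta_{j_k(t)+i}(p)\,dt\le\Big(\sup_{n\ge m_k-1}s_n\Big)\sum_{n=m_k-1}^{n_k+3}\delta_n(p)\to0.$$
The closed linear span $H_0$ of $p_0$ and all the $x_n$ is separable. A diagonal argument gives a subsequence such that, for almost every $t$, we have $\delta_{j_k(t)+i}(p)\to0$ for $0\le i\le3$ and all $p$ in a countable dense subset of $\Sigma\cap H_0$. The functions $\delta_n$ have a common Lipschitz constant in $p$, so the same holds for all $p\in\Sigma\cap H_0$.

For $p\in\Sigma$ we have $\|z_n-p\|=\|x_n-p\|$. In view of (3.4), Lemma 3.4 applies to $u_k^i=x_{j_k(t)+i}$. Each $Z_k(t)$ equals $u_k^1$ or $Uu_k^1$. The claim follows because $U$ is weakly continuous and $UK=K$.

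**Step 3.** We show that, for every continuous $a:[-h,0]\to H$,
$$\int_{-h}^0(\chi_k-\theta)\,\langle a,Z_k-\xi\rangle\,dt\to0.\tag{3.10}$$
By weak-star convergence, we may replace $\xi$ by $p_0$. The functions $Z_k$ are uniformly bounded. By linearity and uniform approximation, it therefore suffices to take $a=\mathbf 1_Je$, where $J$ is an interval and either $e\perp K-p_0$ or $e=p-p_0$ with $p\in K$.

In the first case, $\langle e,Z_k(t)-p_0\rangle\to0$ almost everywhere by Step 2, and dominated convergence applies.

In the second case,
$$2\langle e,Z_k-p_0\rangle=\|Z_k-p_0\|^2-\|Z_k-p\|^2+\|e\|^2.$$
These step functions are uniformly bounded, and their total variations are uniformly bounded by Step 1. The primitives $t\mapsto\int_{-h}^t(\chi_k-\theta)$ are $2$-Lipschitzian and tend to zero pointwise, hence uniformly. Integration by parts on $J$ proves the claim.

**Step 4.** We compare the iterates with $\xi$. For $m_k\le n\le n_k$ put $\sigma_n=\tau_n-t_k$ and $\varphi_n=\|z_n-\xi(\sigma_n)\|^2$. For $n<n_k$,
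$$\varphi_{n+1}=\|z_{n+1}-\xi(\sigma_n)\|^2-2\int_{\sigma_n}^{\sigma_{n+1}}\langle\dot\xi,Z_k-\xi\rangle\,dt.$$
Apply (3.5) with $p=\xi(\sigma_n)$ and use the uniform continuity of $\xi$ on $[-h,0]$. We get
$$\varphi_{n+1}\le e^{-2\beta s_n}\varphi_n-2\int_{\sigma_n}^{\sigma_{n+1}}\langle\dot\xi+\Phi_{\chi_k}\xi,Z_k-\xi\rangle\,dt+s_n\varepsilon_k,$$
where $\varepsilon_k\to0$ does not depend on $n$.

Multiply by $e^{2\beta\sigma_{n+1}}$ and sum over $m_k\le n<n_k$. The integrands are dominated by a fixed multiple of $1+\|\dot\xi\|$, the mesh tends to zero, and $\sigma_{m_k}\to-h$. Hence
$$\varphi_{n_k}\le e^{-2\beta h}\varphi_{m_k}-2\int_{-h}^0e^{2\beta t}\langle\dot\xi+\Phi_{\chi_k}\xi,Z_k-\xi\rangle\,dt+o(1).$$
Since $\Phi_{\chi_k}\xi-\Phi_\theta\xi=\frac12(\chi_k-\theta)(\Phi_1\xi-\Phi_{-1}\xi)$, (3.10) allows us to replace $\chi_k$ by $\theta$. By Step 2 and (2.6),
$$\liminf_k\langle\dot\xi+\Phi_\theta\xi,Z_k-\xi\rangle\ge0$$
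almost everywhere. Fatou's lemma now gives
$$\omega\le e^{-2\beta h}\sup_{n\ge0,\ t\in\mathbf R}\|z_n-\xi(t)\|^2.$$
As $h$ is arbitrary, $\omega=0$. ∎

We now define the two numbers that decide convergence. The *imbalance* of the weights is
$$\rho=\sup_{h>0}\ \limsup_{m\to\infty}\ \frac1h\,\Big|\sum_{n:\ \tau_m\le\tau_n<\tau_m+h}(-1)^ns_n\Big|.$$
Uniformly for $t\in[\tau_m,\tau_{m+1})$, the sum equals $-\int_t^{t+h}\chi+o(1)$. The upper limit is therefore $\sup_{\theta\in\Theta}\big|\frac1h\int_0^h\theta\big|$. Translation invariance of $\Theta$ and Lebesgue's differentiation theorem give
$$\rho=\sup_{\theta\in\Theta}\|\theta\|_\infty\in[0,1].\tag{3.11}$$

When $\Sigma\ne\emptyset$, consider those $\vartheta\in[-1,1]$ for which
$$\Big\langle(A-M)x^*,\ \frac{1+\vartheta}2p+\frac{1-\vartheta}2Wp-x^*\Big\rangle\ge0,\qquad\forall p\in K.\tag{3.12}$$
They form a closed convex set. It is symmetric, as one sees by replacing $p$ with $Wp$. It contains $0$ by Proposition 3.1(i) and (3.1). Hence it is an interval $[-\rho^*,\rho^*]$. We call $\rho^*$ the *threshold*. It does not depend on $\{s_n\}$, $\{\alpha_n\}$ or $x_0$.

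**Theorem 3.6.** *Let $\{x_n\}$ be generated by (1.2), and assume (C1)–(C3). Then $\{x_n\}$ is bounded if and only if $\Sigma\ne\emptyset$. In that case the following hold.*

*(i) The sequence $\{x_n\}$ is relatively compact in norm, and $x_{n+2}-x_n\to0$. The cluster sets of $\{x_{2n}\}$ and $\{x_{2n+1}\}$ are $\mathcal L$ and $W\mathcal L$, respectively, where*
$$\mathcal L=\{\xi_\theta(0):\theta\in\Theta\}\subset K.$$

*(ii) With $x^*$ the solution of (3.1),*
$$\limsup_{n\to\infty}\|x_n-x^*\|\le\frac{\max\{\rho-\rho^*,0\}}{\bar\gamma-1}\,\|(A-M)x^*\|.$$

*(iii) The following are equivalent:*

- *(a) $\rho\le\rho^*$;*
- *(b) $x_n\to x^*$ strongly;*
- *(c) $x_{n+1}-x_n\rightharpoonup0$.*

*In particular, if $\rho>\rho^*$, the sequence does not converge even weakly, whatever the starting point.*

*Proof.* **Step 1.** We prove the boundedness criterion. One direction is (3.4). For the other we use the invariant mean argument of [21].

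Suppose that $\{x_n\}$ is bounded, and let $\operatorname{LIM}$ be a Banach limit. Define $\bar x$ by $\langle\bar x,e\rangle=\operatorname{LIM}_n\langle x_n,e\rangle$ for all $e\in H$. Then $\bar x\in C$ by the separation theorem, and
$$\operatorname{LIM}_n\|x_n-W\bar x\|^2=\operatorname{LIM}_n\|x_n-\bar x\|^2+\|\bar x-W\bar x\|^2.$$
By Proposition 3.2(i), $x_{n+1}-Wx_n\to0$. Shift invariance shows that the left side equals $\operatorname{LIM}_n\|Wx_n-W\bar x\|^2$, which is at most $\operatorname{LIM}_n\|x_n-\bar x\|^2$. Hence $\bar x\in\Sigma$.

**Step 2.** We prove (i). Any sequence $n_k\to\infty$ has a subsequence along which $\chi(\tau_{n_k}+\cdot)$ converges weak-star to some $\theta\in\Theta$. Then $\chi(\tau_{n_k+1}+\cdot)$ has the same limit. By Theorem 3.5, both $z_{n_k}$ and $z_{n_k+1}$ converge to $\xi_\theta(0)$.

Thus $\{z_n\}$ is relatively compact, $z_{n+1}-z_n\to0$, and all cluster points lie in $\mathcal L$. Conversely, Theorem 3.5 shows that every point of $\mathcal L$ is a cluster point. Since $z_{n+1}-z_n\to0$, the even and odd subsequences have the same cluster set. Assertion (i) follows from $x_{2n}=z_{2n}$ and $x_{2n+1}=Uz_{2n+1}$.

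**Step 3.** We prove (ii). Let $g=(A-M)x^*$. Then $\Phi_1x^*=g$ and $\Phi_{-1}x^*=U_0g$, so
$$\langle\Phi_\vartheta x^*,p-x^*\rangle=\Big\langle g,\ \frac{1+\vartheta}2p+\frac{1-\vartheta}2Wp-x^*\Big\rangle,\qquad\forall p\in K.\tag{3.13}$$
Suppose that $|\vartheta|\le\rho$, and let $\vartheta'$ be the point of $[-\rho^*,\rho^*]$ nearest to $\vartheta$. Put $\kappa=\max\{\rho-\rho^*,0\}\|g\|$. Using (3.12) for $\vartheta'$ and $\|p-Wp\|\le2\|p-x^*\|$, we get
$$\langle\Phi_\vartheta x^*,p-x^*\rangle\ge\frac{\vartheta-\vartheta'}2\langle g,p-Wp\rangle\ge-\kappa\|p-x^*\|.$$
By (3.11) and Lemma 2.7, $\|\xi_\theta(0)-x^*\|\le\kappa/\beta$ for every $\theta\in\Theta$. Since $\|x_n-x^*\|=\|z_n-x^*\|$, Step 2 gives (ii).

**Step 4.** We prove (iii). By (ii), (a) implies (b), and (b) clearly implies (c).

Assume (c). Relative compactness gives $x_{n+1}-x_n\to0$. By (3.4), $x_n-Wx_n\to0$, so $\mathcal L\subset\Sigma$.

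Let $\theta\in\Theta$. By uniqueness in Lemma 2.7, $\xi_\theta(t)=\xi_{\theta(t+\cdot)}(0)\in\Sigma$ for every $t$. Hence (3.13) and (3.1) give
$$\langle\Phi_{\theta(t)}x^*,\xi_\theta(t)-x^*\rangle=\langle g,\xi_\theta(t)-x^*\rangle\ge0.$$
Lemma 2.7 with $\kappa=0$ shows that $\xi_\theta\equiv x^*$. Substituting this constant function into (2.6) and using (3.13), we see that $\vartheta=\theta(t)$ satisfies (3.12) for almost every $t$. Thus $\|\theta\|_\infty\le\rho^*$, and (a) follows from (3.11). ∎

**Corollary 3.7.** *If $\Omega\ne\emptyset$ and (C1), (C2) hold, then assertions (i)–(iii) of Theorem 3.6 hold with $x^*=\tilde x$ and $(A-M)x^*=(A-I)\tilde x$.*

This follows from Proposition 3.1(ii). In this case the implication (c) ⇒ (b) is [16, Theorem 3.5].

**Corollary 3.8.** *Assume (C1)–(C3), $\Sigma\ne\emptyset$ and*
$$\frac{s_{2n+1}-s_{2n}}{s_{2n+1}+s_{2n}}\to\vartheta.$$
*Let $y\in K$ solve $\langle\Phi_\vartheta y,p-y\rangle\ge0$ for all $p\in K$. Then $x_{2n}\to y$ and $x_{2n+1}\to Wy$ strongly. The two limits coincide if and only if $|\vartheta|\le\rho^*$.*

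*Proof.* The mean of $\chi$ over $[\tau_{2n},\tau_{2n+2}]$ tends to $\vartheta$, and the lengths of these intervals tend to zero. So $\Theta$ consists of the constant function $\vartheta$, and $\rho=|\vartheta|$. The corresponding bounded solution of (2.6) is the constant $y$. ∎

**Corollary 3.9.** *Assume (C1)–(C3) and $\Sigma\ne\emptyset$; the latter is automatic if $C$ is bounded. Then $x_n\to x^*$ strongly in each of the following cases:*

*(i) $s_{n+1}/s_n\to1$;*

*(ii) $\sum_n|s_{n+1}-s_n|<\infty$;*

*(iii) $\nabla f$ is $\frac1{L'}$-ism for some $0<L'<L$.*

*Proof.* In cases (i) and (ii), pairing consecutive terms in the definition of $\rho$ gives $\rho=0$. In case (iii), $W$ is averaged. Since $\|Wp-p_0\|=\|p-p_0\|$ on $K$, we get $K=\Sigma$, and so $\rho^*=1$. ∎

**Example 3.10** (every threshold occurs). Fix $r\in[0,1]$. In $H=\mathbf R^2$ take
$$C=\{(a,b):r|b|\le a-1\},\qquad f(a,b)=\tfrac12b^2,\qquad L=1,\qquad A=\begin{pmatrix}2&1\\1&3\end{pmatrix},$$
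with $N=1$, $F_1=F_2=B_1=0$ and $R_1=N_C$. On $C$ we have $M=I$ and $W(a,b)=(a,-b)$. Thus
$$K=C,\qquad\Omega=[1,\infty)\times\{0\},\qquad x^*=(1,0),\qquad(A-I)x^*=(1,1).$$
Condition (3.12) says that $a-1+\vartheta b\ge0$ on $C$, so $\rho^*=r$.

For $s_n=(1-(-1)^n\vartheta)/(n+5)$ with $0\le\vartheta<1$, the scheme converges when $\vartheta\le r$ and approaches a cycle of two distinct points when $\vartheta>r$. In the convergent range $0<\vartheta\le r$, none of the conditions in Corollary 3.9 holds.

**Example 3.11** (the correction term and condition (C3)). In $H=\mathbf R$ take
$$C=[-10,10],\qquad f(x)=-x,\qquad L=2,\qquad A=\tfrac32I,$$
with $N=1$, $F_1=F_2=0$, $B_1\equiv1$, $R_1=N_C$, $\eta_1=\lambda_1=1$ and $\alpha_n=0$. Let $\{s_n\}$ satisfy (C1) and (C2).

Each constraint is solvable, but $\Gamma=\{10\}$ and $\mathrm I(B_1,R_1)=\{-10\}$, so $\Omega=\emptyset$. Here $Wx=\max\{x,-9\}$, and $Mx=x-1$ on $K=\Sigma=[-9,10]$. Under (C3), the scheme therefore converges to $x^*=-2$. The VIP for $A-I$ over $\Sigma$ has the different solution $0$.

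Now take $\lambda_{1,n}=1+\kappa_ns_n$ with $\kappa_n\in\{0,1\}$, and $x_0=0$. By induction, $x_n\in[-5,0]$, no projection is active, and
$$x_{n+1}=\Big(1-\frac{s_n}2\Big)x_n-\frac{s_n}2(2-s_n)\Big(\kappa_n+\frac1{1-s_n}\Big).$$
Let $\kappa_n$ equal $0$ and $1$ alternately on sufficiently long blocks. Then both $-2$ and $-4$ are cluster points, although $x_{n+1}-x_n\to0$. Hence $o(s_n)$ cannot be replaced by $O(s_n)$ in (C3).
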